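\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\len}{\mathrm{len}}
\newcommand{\bx}{\boldsymbol{x}}
\allowdisplaybreaks

\begin{document}
\title{Decentralized Classification with Improving Classifiers:\\ the Minimax Regret of Every Arrival Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed data mining system, each learner must decide which classifier should label each instance while the classifiers themselves keep improving. For accuracies that are $\alpha$-H\"older in a $d$-dimensional context, Tekin and van der Schaar bounded the regret of this problem by $\tilde O(T^{(2\alpha+d+1)/(3\alpha+d+1)})$. We determine the minimax regret, up to constant factors, separately for every sequence of context arrivals. It is the value of a server problem in which mass is bought and moved through the context space so as to stay close to the arrivals. We then give one distributed algorithm that comes within a factor $O(\log^{4/3}T)$ of this value on all sequences, without knowing the sequence or the probability that a label is revealed. No limit on the speed of improvement is needed. It follows that the optimal worst-case exponent is $(2\alpha+d)/(3\alpha+d)$, and that reordering the same contexts can change the minimax regret by a power of $T$.
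\end{abstract}

\section{Introduction}

Intrusion detectors, spam filters and medical monitors are retrained while they are in service. When such classifiers are spread over several sites, a site that receives an instance can label it locally or pay another site to label it. The right choice depends on the context of the instance. It also changes with time, since a classifier that was poor earlier may now be the best. A learner must therefore decide both how widely to pool its past observations and when to forget them.

Tekin and van der Schaar \cite{tekin2013} modeled this as a cooperative contextual bandit problem with $M$ learners, each owning at most $F_{\max}$ classification functions. Their Theorem~1 treats classifiers that learn online by appending the normalized time $t/T$ to the context. It gives regret
\begin{equation}\label{eq:old}
O\big(MF_{\max}\,T^{\frac{2\alpha+d+1}{3\alpha+d+1}}\log T\big)
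\end{equation}
for all context arrivals. However, the difficulty of the problem varies with the arrivals. An accuracy can rise by at most one in total, and by smoothness a large rise at one context forces a rise at its neighbors. How often a learner can be surprised thus depends on the order in which the contexts are visited.

In this paper we determine this dependence. To a sequence $\bx=(x_1,\dots,x_T)$ we attach a \emph{tracking cost} $\Gamma_\kappa(\bx)$. Here $\kappa=K/p$, where $K\le MF_{\max}$ counts the learner's options and $p$ is the probability that a label is revealed. The tracking cost is the least possible sum of the mass bought, the distance it is moved, and a nearest-neighbor radius paid at each arrival. We prove the following.
\begin{itemize}
\item For every $\bx$, the minimax regret is $\Theta(\Gamma_\kappa(\bx))$ (Theorem~\ref{thm:minimax}).
\item One algorithm, which knows neither $\bx$ nor $p$, has regret $O(\Gamma_\kappa(\bx)\log^{4/3}T)$ for every $\bx$ (Theorem~\ref{thm:online}).
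\item The worst case over $\bx$ is $\Theta\big(\kappa^{\frac{\alpha}{3\alpha+d}}T^{\frac{2\alpha+d}{3\alpha+d}}\big)$, and a reordering of a worst-case sequence has polynomially smaller minimax regret (Corollaries~\ref{cor:worst} and~\ref{cor:order}).
\end{itemize}
For example, when $d=\alpha=1$, the exponent in \eqref{eq:old} is $4/5$. The optimal exponent is $3/4$ when the contexts cycle through a suitable grid, and $2/3$ when the same contexts arrive sorted.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model and defines the tracking cost. Section~\ref{sec:minimax} determines the minimax regret, and Section~\ref{sec:online} presents the online algorithm. Section~\ref{sec:ext} treats particular arrival processes and two variants of the model. Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Cooperative contextual bandits were introduced in \cite{tekin2015} and applied to classification in \cite{tekin2013}. For fixed classifiers and missing labels, Theorem~2 of \cite{tekin2013} gives regret $\tilde O(MF_{\max}T^{(2\alpha+d)/(3\alpha+d)}/p)$. Our worst-case bound has the same exponent although the classifiers improve, and it replaces the factor $MF_{\max}/p$ by its $\alpha/(3\alpha+d)$-th power.

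The closest results concern a single learner. Contextual zooming \cite{slivkins} adapts to arrivals with small covering numbers, and handles gradual drift by treating time as a context. Suk and Kpotufe \cite{suk} allow general changes, for random contexts whose density is bounded above and below. When the total variation is bounded they obtain the exponent $(2\alpha+d)/(3\alpha+d)$, with a matching lower bound for $\alpha=1$. Without contexts our problem is the restless rising bandit \cite{metelli}, for which Migali et al.\ \cite{migali} prove a lower bound of order $T^{2/3}$, matching the restarting algorithm of \cite{besbes}. Our worst-case exponent is therefore the one these works suggest. The new contribution is a pair of matching bounds for each individual sequence. By Corollary~\ref{cor:order}, no quantity that ignores the order of the contexts, such as their covering numbers or their density, can give such bounds. Table~\ref{tab:comp} summarizes the comparison.

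We use several known tools. Running a separate bandit algorithm on each cell of a partition is due to \cite{hazan}, and our lower bound uses the testing argument of \cite{auer} with local bumps as in \cite{rigollet}. The tracking cost is a fractional relative of the infinite server problem \cite{coester}, and Lemma~\ref{lem:dual} is close to the flow formulation of offline server problems and its dual \cite{chrobak,young}. Our algorithm uses randomly shifted grids \cite{arora}. Its eviction rule draws on regions in proportion to their occupancy, an idea found in \cite{bansal}, and its potential is a discrete analogue of the entropic potentials on trees in \cite{bubeck,coesterlee}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & \cite{tekin2013} & \cite{slivkins} & \cite{suk} & \cite{migali} & This work\\
\hline
Learners & many & one & one & one & many\\
\hline
Contexts & arbitrary & arbitrary & random & none & arbitrary\\
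\hline
Change in time & slow rise & gradual & shifts, variation & any rise & any rise\\
\hline
Lower bound & none & worst case & worst case & worst case & every sequence\\
\hline
\end{tabular}
\caption{Comparison with earlier regret bounds.}
\label{tab:comp}
\end{table}

\section{Problem Formulation}\label{sec:model}

Each learner $j\in\{1,\dots,M\}$ owns a nonempty set $\mathcal F_j$ of at most $F_{\max}$ binary classification functions. We fix a learner $i$, which knows $\mathcal F_i$ and $F_{\max}$ but not the other sets. In slot $t=1,\dots,T$ it receives an instance with context $x_t\in\mathcal X=[0,1]^d$. The sequence $\bx$ is arbitrary but fixed in advance.

The learner either calls one of its own functions or forwards the instance to another learner, which calls one of its functions. Each choice has a known cost in $[0,1]$, and the cost of forwarding depends only on the recipient. The reward is the indicator of a correct prediction minus the cost. The label is then revealed with probability $p\in(0,1]$, independently of everything else. Function $k$ is correct with unknown probability $\pi_k(x_t,t)$, and outcomes in different slots are independent.

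\begin{assumption}\label{as:holder}
For some $L>0$ and a known $\alpha\in(0,1]$, we have $|\pi_k(x,t)-\pi_k(x',t)|\le L\|x-x'\|_2^\alpha$ for all $k,x,x',t$.\footnote{For $\alpha>1$ this condition makes the accuracies constant in $x$, so the contexts can be ignored.}
\end{assumption}

\begin{assumption}\label{as:rise}
For all $k$ and $x$, $\pi_k(x,t)$ is non-decreasing in $t$.
\end{assumption}

Section~IV-A of \cite{tekin2013} posits non-decreasing accuracies that also grow by at most $LT^{-\alpha}$ per slot. We drop this growth limit, and return to it in Section~\ref{sec:growth}.

\subsection{The Complete Information Benchmark}

In our algorithms a forwarded instance carries a tag $a\in\{1,\dots,F_{\max}\}$. The recipient $j$ calls function number $1+(a\bmod|\mathcal F_j|)$ in a private ordering of $\mathcal F_j$. The tag is the only control message, and takes the place of the counters exchanged in \cite{tekin2013}. Learner $i$ thus has
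\[
K=|\mathcal F_i|+(M-1)F_{\max}
\]
\emph{options}, which together reach every function. We assume $K\ge2$ and put $\kappa=K/p$. Let $\mu_k(x,t)\in[-1,1]$ be the accuracy minus the cost of option $k$. The benchmark of \cite{tekin2013} earns $\mu^*(x,t)=\max_k\mu_k(x,t)$.

\subsection{The Regret and the Minimax Regret}

If option $k_t$ is selected in slot $t$, the regret is
\[
R(T)=E\sum_{t=1}^T\big(\mu^*(x_t,t)-\mu_{k_t}(x_t,t)\big).
\]
Let $R^*(\bx)$ be the infimum, over algorithms that are told $\bx$ and $p$, of the supremum of $R(T)$ over all function sets, costs and accuracies satisfying the assumptions. In this definition the other learners receive no data of their own, which is the worst-case correlation of \cite{tekin2013}. Our upper bounds hold whatever they receive. Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are positive and depend only on $d$, $\alpha$ and $L$.

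\subsection{The Tracking Cost of an Arrival Sequence}

We use the metric $\rho(x,x')=\|x-x'\|_\infty^\alpha\le1$, with closed balls $B(x,r)$. A \emph{path} is a sequence $z\in\mathcal X^T$, and its length is $\len(z)=\sum_{t<T}\rho(z_t,z_{t+1})$. A \emph{plan} $\nu$ assigns positive masses to a nonempty finite set of paths. Write $\nu_t(A)=\nu\{z:z_t\in A\}$.

\begin{definition}
The \emph{price} of a plan and its \emph{radius} in slot $t$ are
\[
P(\nu)=\sum_z\nu(z)\big(1+\len(z)\big),\qquad
r_t(\nu)=\min\{r>0:\nu_t(B(x_t,r))\ge\kappa/r^2\}.
\]
The \emph{tracking cost} of $\bx$ is
\[
\Gamma_\kappa(\bx)=\inf_\nu\Big\{P(\nu)+\sum_{t=1}^Tr_t(\nu)\Big\}.
\]
\end{definition}

One may think of mass as remembered observations. About $\kappa/r^2$ observations within distance $r$ suffice to choose an option with error $r$. The price accounts for these observations becoming outdated.

\section{The Minimax Regret of a Given Arrival Sequence}\label{sec:minimax}

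\begin{theorem}\label{thm:minimax}
For every $T\ge\kappa$ and every $\bx\in\mathcal X^T$,
\[
c\,\Gamma_\kappa(\bx)\le R^*(\bx)\le C\,\Gamma_\kappa(\bx).
\]
The lower bound holds even with zero costs and direct access to all functions.
\end{theorem}

The proof occupies this section. It replaces the normalized time $t/T$ by a family of local times. A \emph{clock} is a function $f:\mathcal X\times\{0,\dots,T\}\to[0,1]$ that is non-decreasing in $t$ and $1$-Lipschitz in $x$ with respect to $\rho$. For every clock $f$ and path $z$,
\begin{equation}\label{eq:path}
\sum_{t=1}^T\big(f(z_t,t)-f(z_t,t-1)\big)\le1+\len(z),
\end{equation}
because the sum equals $f(z_T,T)-f(z_1,0)+\sum_{t<T}\big(f(z_t,t)-f(z_{t+1},t)\big)$.

A \emph{group} is a nonempty set $G$ of slots. Let $s_G$ and $e_G$ be its first and last slots, let $a_G=x_{s_G}$, and define
\begin{gather*}
\delta_G=\max_{t\in G}\rho(x_t,a_G),\qquad \Delta_G(f)=f(a_G,e_G)-f(a_G,s_G-1),\\
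J(G,f)=\sqrt{\kappa|G|}+|G|\delta_G+|G|\Delta_G(f).
\end{gather*}
For a partition $\mathcal G$ of the slots into groups, let $J(\mathcal G,f)=\sum_{G\in\mathcal G}J(G,f)$. We will compare both $R^*(\bx)$ and $\Gamma_\kappa(\bx)$ with
\[
V=\max_f\min_{\mathcal G}J(\mathcal G,f).
\]
The clocks form a convex set, which is compact by the Arzel\`a--Ascoli theorem. There are finitely many partitions, and $J$ is affine and continuous in $f$. By the minimax theorem there is a random partition $\mathcal G^*$, whose law depends only on $\bx$, $\alpha$ and $\kappa$, such that
\begin{equation}\label{eq:mixed}
E\,J(\mathcal G^*,f)\le V\quad\text{for every clock }f.
\end{equation}

\subsection{Learning within a group}

We use Tsallis-INF with importance-weighted estimates \cite[Theorem~1]{zimmert}. This algorithm does not need the horizon. For $K$ arms and losses in $[0,1]$, possibly chosen adaptively, its expected loss in $n\ge1$ rounds exceeds that of any fixed arm by at most $4\sqrt{Kn}+1\le5\sqrt{Kn}$. We give it the loss $(1-\text{reward})/2$, and do not update it when the label is missing.

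\begin{lemma}\label{lem:group}
There is a clock $f$, determined by the accuracies and costs, with the following property. If a fresh copy of Tsallis-INF selects the options in a fixed group $G$, then the regret in the slots of $G$ is at most $C\,J(G,f)$.
\end{lemma}

\begin{IEEEproof}
Let $\Lambda=\max\{2,Ld^{\alpha/2}\}$. The functions $\mu_k$ and $\mu^*$ are $\Lambda$-Lipschitz for $\rho$ and non-decreasing in $t$. Hence $f=(1+\mu^*)/\Lambda$, with $f(\cdot,0)=f(\cdot,1)$, is a clock. Let $k$ be an optimal option at $(a_G,s_G)$. For $t\in G$,
\[
\mu^*(x_t,t)-\mu_k(x_t,t)\le\mu^*(a_G,e_G)-\mu_k(a_G,s_G)+2\Lambda\delta_G\le\Lambda\big(\Delta_G(f)+2\delta_G\big).
\]
Let $S$ be the set of slots whose label is revealed. The event $t\in S$ is independent of $k_t$. Applying the Tsallis-INF bound conditionally on $S$ gives
\[
p\,E\sum_{t\in G}(\mu_k-\mu_{k_t})(x_t,t)=E\sum_{t\in G\cap S}(\mu_k-\mu_{k_t})(x_t,t)\le10\,E\sqrt{K|G\cap S|}\le10\sqrt{Kp|G|}.
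\]
Divide by $p$ and add the first bound, summed over $G$.
\end{IEEEproof}

Drawing $\mathcal G^*$ in advance and running one copy per group, we obtain from \eqref{eq:mixed} that
\begin{equation}\label{eq:RV}
R^*(\bx)\le CV.
\end{equation}

\subsection{A packing defined by a clock}

Fix a clock $f$ attaining $V$. Lift each arrival to $\xi_t=(x_t,f(x_t,t))$, and give $\mathcal X\times[0,1]$ the metric
\[
\tilde\rho((x,u),(x',u'))=\max\{\rho(x,x'),|u-u'|\}.
\]
Every $\tilde\rho$-ball of radius $4\sigma$ is covered by $C_0=16\lceil2\cdot8^{1/\alpha}\rceil^d$ sets of diameter at most $\sigma/2$. Lifted points are counted with multiplicity.

\begin{lemma}\label{lem:pack}
There are finitely many centers $\zeta_j$ and radii $\lambda_j\in(0,1]$ such that the sets
\[
\mathcal I_j=\{t:\tilde\rho(\xi_t,\zeta_j)\le\lambda_j\},\qquad \mathcal O_j=\{t:\tilde\rho(\xi_t,\zeta_j)\le2\lambda_j\}
\]
and the number $W=\sum_j\kappa/\lambda_j$ satisfy:

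(i) $\tilde\rho(\zeta_j,\zeta_{j'})>4\max\{\lambda_j,\lambda_{j'}\}$ for $j\ne j'$;

(ii) $\kappa/\lambda_j^2\le|\mathcal I_j|\le|\mathcal O_j|\le4C_0\kappa/\lambda_j^2$;

(iii) $V\le264\,C_0W$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma_t$ be the smallest $\sigma\in\{1,\frac12,\frac14,\dots\}$ such that at least $\kappa/\sigma^2$ lifted points lie within $\sigma$ of $\xi_t$. It exists because $\sigma=1$ qualifies and there are only $T$ points. For each such dyadic $\sigma$,
\begin{equation}\label{eq:count}
\text{a ball of radius $4\sigma$ contains at most $4C_0\kappa/\sigma^2$ points $\xi_t$ with $\sigma_t\ge\sigma$.}
\end{equation}
Indeed, a covering set that contains such a point lies within $\sigma/2$ of it, and so holds fewer than $4\kappa/\sigma^2$ points.

Scan the slots in non-decreasing order of $\sigma_t$. Make $\xi_t$ a center, with radius $\sigma_t$, if it is farther than $4\sigma_t$ from all earlier centers. This gives (i) and the lower bound in (ii). Moreover, every slot $t$ has a center $j(t)$ with $\lambda_{j(t)}\le\sigma_t$ and $\tilde\rho(\xi_t,\zeta_{j(t)})\le4\sigma_t$.

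Suppose that $t\in\mathcal O_j$ and $\sigma_t\le\lambda_j/2$. Then $j(t)\ne j$ and $\tilde\rho(\zeta_j,\zeta_{j(t)})\le4\lambda_j$, contrary to (i). So $\sigma_t\ge\lambda_j$ on $\mathcal O_j$, and \eqref{eq:count} completes (ii).

For (iii), sort the slots into classes by the pair $(j(t),\sigma_t)$. The class $(j,\sigma)$ has lifted diameter at most $8\sigma$, and by \eqref{eq:count} at most $4C_0\kappa/\sigma^2$ slots. Split a nonempty class into its first slot $s$ and the rest $G$. We have $J(\{s\},f)\le\sqrt\kappa+1\le2\kappa/\sigma$. If $G$ is nonempty, then $\delta_G\le8\sigma$ and, since $s\le s_G-1$,
\[
\Delta_G(f)\le f(x_{e_G},e_G)-f(x_s,s)+16\sigma\le24\sigma .
\]
The class thus contributes at most $(2+2\sqrt{C_0}+128C_0)\kappa/\sigma\le132\,C_0\kappa/\sigma$. Sum over dyadic $\sigma\ge\lambda_j$ and over $j$.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
$R^*(\bx)\ge cW$.
\end{lemma}

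\begin{IEEEproof}
Take zero costs and $K$ distinct functions, one per option. Let the labels be independent fair bits, independent of whether the predictions are correct. A prediction without its label then carries no information.

Let $\phi_j(\xi)=(2\lambda_j-\tilde\rho(\xi,\zeta_j))_+$ and $b=\min\{L/2,\,1/(27\sqrt{C_0})\}$. For a vector $\theta$ with entries $\theta_j\in\{0,1,\dots,K\}$, put $\psi_k=\max_{j:\theta_j=k}\phi_j$, an empty maximum being zero, and
\begin{equation}\label{eq:hard}
\pi_k(x,t)=\tfrac12+b\big(f(x,t)+\psi_k(x,f(x,t))\big),\qquad k=1,\dots,K.
\end{equation}
These values lie in $[\frac12,\frac34]$. Each $\psi_k$ is $1$-Lipschitz for $\tilde\rho$. Hence $u\mapsto u+\psi_k(x,u)$ is non-decreasing, which gives Assumption~\ref{as:rise}. Also $\pi_k(\cdot,t)$ is $2b$-Lipschitz for $\rho$, which gives Assumption~\ref{as:holder}.

Draw the $\theta_j$ independently and uniformly from $\{1,\dots,K\}$. Fix $j$ and all other entries, and let $\mathbb P_k$ be the law of the history when $\theta_j=k$, for $k=0,\dots,K$. Along $\bx$, the cases $\theta_j=0$ and $\theta_j=k$ differ only in the accuracy of option $k$ in the slots of $\mathcal O_j$, and there by at most $2b\lambda_j$. For means $v,v'\in[\frac12,\frac34]$ the Bernoulli divergence is at most $\frac{16}3(v-v')^2$. The chain rule and Lemma~\ref{lem:pack}(ii) give
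\[
\sum_{k=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le22\,p\,b^2\lambda_j^2|\mathcal O_j|\le88\,C_0b^2K .
\]
By Pinsker's and Jensen's inequalities, for every $t$,
\[
\frac1K\sum_{k=1}^K\mathbb P_k(k_t=k)\le\frac1K+\sqrt{44\,C_0b^2}\le\frac34 .
\]
For $t\in\mathcal I_j$, all other bumps vanish at $\xi_t$ by Lemma~\ref{lem:pack}(i), so every option other than $\theta_j$ loses at least $b\lambda_j$. The sets $\mathcal I_j$ are disjoint. The regret averaged over $\theta$ is therefore at least $\sum_jb\lambda_j|\mathcal I_j|/4\ge bW/4$.
\end{IEEEproof}

\subsection{Duality between clocks and plans}

\begin{lemma}\label{lem:visit}
$W\le2\,\Gamma_\kappa(\bx)$.
\end{lemma}

\begin{IEEEproof}
Lift a path $z$ to the points $(z_t,u_t)$, where $u_t=f(z_t,t)$. Since $u_t-u_{t+1}\le\rho(z_t,z_{t+1})$, the decreases of $u$ sum to at most $\len(z)$. So the total variation of $u$ is at most $1+2\len(z)$, and the lifted path has length at most $1+3\len(z)$.

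Say that $z$ \emph{visits} $j$ if some $(z_t,u_t)$ is within $3\lambda_j/2$ of $\zeta_j$. By Lemma~\ref{lem:pack}(i), visiting points for $j\ne j'$ are more than $(\lambda_j+\lambda_{j'})/2$ apart. Choose one visit for each visited $j$ and order these visits in time. The lifted length is then at least $\sum_{j\text{ visited}}\lambda_j-1$. Hence
\begin{equation}\label{eq:visit}
\sum_{j\text{ visited by }z}\lambda_j\le3\big(1+\len(z)\big).
\end{equation}

Fix a plan $\nu$. Call $j$ \emph{covered} if $r_t(\nu)\le\lambda_j/2$ for some $t\in\mathcal I_j$. In that slot, paths of total mass at least $4\kappa/\lambda_j^2$ are within $\lambda_j/2$ of $x_t$. Their lifts are within $\lambda_j/2$ of $\xi_t$, so they visit $j$. Integrating \eqref{eq:visit} against $\nu$ gives $\sum_{j\text{ covered}}4\kappa/\lambda_j\le3P(\nu)$. For every other $j$ we have $\kappa/\lambda_j\le\lambda_j|\mathcal I_j|\le2\sum_{t\in\mathcal I_j}r_t(\nu)$. Add these bounds, using that the sets $\mathcal I_j$ are disjoint.
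\end{IEEEproof}

\begin{lemma}\label{lem:dual}
$\Gamma_\kappa(\bx)\le4V$.
\end{lemma}

\begin{IEEEproof}
Put $w_G=|G|\Pr(G\in\mathcal G^*)$. A \emph{chain} is a list of groups $\gamma=(G_1,\dots,G_n)$ with $e_{G_l}<s_{G_{l+1}}$ for all $l<n$. Set $\len(\gamma)=\sum_{l<n}\rho(a_{G_l},a_{G_{l+1}})$, $a(\gamma)=a_{G_n}$ and $e(\gamma)=e_{G_n}$. Consider the finite linear program
\[
\min_{\nu\ge0}\ \sum_\gamma\nu_\gamma\big(1+\len(\gamma)\big)\quad\text{subject to}\quad\sum_{\gamma\ni G}\nu_\gamma\ge w_G\ \text{ for all }G .
\]
It is feasible and bounded. By duality its value is $\sum_Gw_Gy_G$ for some $y\ge0$ such that $y(\gamma):=\sum_{G\in\gamma}y_G\le1+\len(\gamma)$ for every chain. These constraints ensure that
\[
f'(x,t)=\max\Big\{0,\ \max_{\gamma:\,e(\gamma)\le t}\big[y(\gamma)-\len(\gamma)-\rho(a(\gamma),x)\big]\Big\}
\]
is at most one, so $f'$ is a clock. We claim that $\Delta_G(f')\ge y_G$. If $f'(a_G,s_G-1)=0$, use the chain $(G)$. Otherwise append $G$ to a chain attaining $f'(a_G,s_G-1)$. By \eqref{eq:mixed}, the value of the program is thus at most $\sum_Gw_G\Delta_G(f')\le V$.

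Turn each chain into a path of the same length that stays at $a_G$ from slot $s_G$ to slot $e_G$, for each of its groups $G$. An optimal solution becomes a plan $\nu$ with $P(\nu)\le V$. A chain has at most one group containing $t$. So, if $G_t$ denotes the group of $\mathcal G^*$ that contains $t$,
\[
\nu_t(B(x_t,r))\ge\sum_{G\ni t,\ \delta_G\le r}w_G=E\big[\,|G_t|\,\mathbf 1\{\delta_{G_t}\le r\}\big].
\]
Let $h_t=E[\sqrt{\kappa/|G_t|}+\delta_{G_t}]$. Then $\sum_th_t\le V$ by \eqref{eq:mixed}. By Markov's inequality, with probability at least $1/2$ both $\delta_{G_t}\le2h_t$ and $|G_t|\ge\kappa/(4h_t^2)$. Hence $\nu_t(B(x_t,3h_t))\ge\kappa/(8h_t^2)$, which gives $r_t(\nu)\le3h_t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:minimax}]
Lemmas~\ref{lem:dual}, \ref{lem:pack} and~\ref{lem:visit} give $\Gamma_\kappa(\bx)/4\le V\le264\,C_0W\le528\,C_0\Gamma_\kappa(\bx)$. Lemma~\ref{lem:lower} and \eqref{eq:RV} give $cW\le R^*(\bx)\le CV$.
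\end{IEEEproof}

\section{A Distributed Online Learning Algorithm for Unknown Arrivals}\label{sec:online}

The partition $\mathcal G^*$ depends on the whole sequence. The algorithm \emph{Cache or Forget} (CoF), given in Fig.~\ref{fig:cof}, forms its groups online. It has $D=1+\lceil\alpha^{-1}\log_2T\rceil$ levels. For $\ell=0,\dots,D-1$ let
\[
\epsilon_\ell=2^{-\alpha\ell},\qquad m_\ell=\lceil K/\epsilon_\ell^2\rceil .
\]
Draw $\omega$ uniformly from $[0,1)^d$. The level-$\ell$ cubes are the sets $\omega+2^{-\ell}(n+[0,1)^d)$ with $n\in\mathbb Z^d$, and $Q_\ell(x)$ denotes the one containing $x$. These partitions are nested, and a level-$\ell$ cube has $\rho$-diameter at most $\epsilon_\ell$. A fixed set of $\rho$-diameter at most $r$ meets more than one level-$\ell$ cube with probability at most
\begin{equation}\label{eq:cut}
d\min\{1,2^\ell r^{1/\alpha}\}\le d\,r/\epsilon_\ell .
\end{equation}

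Each level keeps a cache $\mathcal A_\ell$ of cubes, and each cached cube holds a copy of Tsallis-INF. Slot $t$ is a \emph{miss} at level $\ell$ if $Q_\ell(x_t)\notin\mathcal A_\ell$ when the slot begins. A miss occasionally causes an insertion. The inserted cube usually displaces a nearby one, whose observations are then forgotten.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}
Cache or Forget (CoF for learner $i$):
\begin{algorithmic}[1]
\STATE Input: $T$, $K$, $\alpha$. Draw $\omega$ and set $\mathcal A_\ell=\emptyset$ for all $\ell$.
\FOR{$t=1,\dots,T$}
\STATE Let the smallest cached cube containing $x_t$ \emph{serve} the slot, that is, draw $k_t$ from its copy of Tsallis-INF. If there is no such cube, select any option.
\IF{the label is revealed}
\STATE Update the serving copy, if any. If its cube has level $\ell$ and this is its $m_\ell$-th update, replace it by a fresh copy.
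\FOR{each level $\ell$ with a miss, independently with probability $1/(Dm_\ell)$}
\STATE Insert $Q_\ell(x_t)$ into $\mathcal A_\ell$, with a fresh copy.
\STATE Draw $\iota\in\{-1,\dots,\ell-1\}$ with $\Pr(\iota<j)=\epsilon_\ell/\epsilon_j$ for $j=0,\dots,\ell$.
\STATE If $\iota\ge0$, delete a uniformly chosen member of $\mathcal A_\ell$ contained in $Q_\iota(x_t)$. This may be the new cube.
\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{minipage}}
\caption{Pseudocode of CoF. It uses neither $L$ nor $p$.}
\label{fig:cof}
\end{figure}

\begin{theorem}\label{thm:online}
Let learner $i$ run CoF. For every $T\ge2$, every $p\in(0,1]$ and every $\bx\in\mathcal X^T$,
\[
R(T)\le C\,(\log T)^{4/3}\,\Gamma_\kappa(\bx).
\]
\end{theorem}

In the next two subsections $p=1$, so $\kappa=K$, and $\bx$ is any nonempty sequence with at most $T$ terms. Let $U_\ell$ be the number of misses at level $\ell$, and let
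\[
Y=\sum_\ell\epsilon_\ell\,E[U_\ell].
\]

\subsection{Bounding the regret by the misses}

\begin{lemma}\label{lem:regmiss}
The regret of CoF is at most $C(Y+1)$.
\end{lemma}

\begin{IEEEproof}
An unserved slot is a miss at level $0$, so these slots cost at most $2Y$ in expectation. The slots served by one copy form a group. The groups depend only on $\bx$, $\omega$ and the random choices in lines 6--9. Conditioning on these and using Lemma~\ref{lem:group}, it suffices to show that
\begin{equation}\label{eq:sup}
E\Big[\sup_f\sum_GJ(G,f)\Big]\le10Y+4 .
\end{equation}

Fix a level $\ell$. Suppose that it serves $N_\ell$ slots and makes $Z_\ell$ insertions. It has at most $N_\ell/m_\ell+Z_\ell$ groups, and each satisfies $\sqrt{K|G|}\le\epsilon_\ell m_\ell$ and $\delta_G\le\epsilon_\ell$. Let $v_G$ be the context at which the cube serving $G$ was inserted. Since $\rho(v_G,a_G)\le\epsilon_\ell$,
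\[
|G|\Delta_G(f)\le2\epsilon_\ell|G|+m_\ell\big(f(v_G,e_G)-f(v_G,s_G-1)\big).
\]

To sum the last term, we keep one marker in each cached cube. An insertion in slot $t$ with $\iota=-1$ creates a marker at $x_t$. An insertion that deletes another cube moves that cube's marker to $x_t$, a distance of at most $\epsilon_\iota$. An insertion that deletes itself changes nothing. The positions of a marker at the beginnings of the slots form a path, which we take to be constant before its creation. This path is at $v_G$ throughout $[s_G,e_G]$ for every group $G$ served by a cube holding the marker, and these intervals are disjoint. Put $\epsilon_{-1}=1$. Applying \eqref{eq:path} to all markers gives, for every clock $f$,
\[
\sum_{G\text{ of level }\ell}J(G,f)\le4\epsilon_\ell N_\ell+\epsilon_\ell m_\ell Z_\ell+m_\ell\sum_{\text{insertions}}\epsilon_\iota .
\]
At each insertion $E[\epsilon_\iota]=\epsilon_\ell(1+\ell(2^\alpha-1))\le D\epsilon_\ell$. Also $E[Z_\ell]=E[U_\ell]/(Dm_\ell)$. So the last two terms have total expectation at most $2\epsilon_\ell E[U_\ell]$.

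A slot served at level $\ell<D-1$ is a miss at level $\ell+1$, so $\epsilon_\ell N_\ell\le2\epsilon_{\ell+1}U_{\ell+1}$. Finally, $\epsilon_{D-1}N_{D-1}\le1$. Summing over the levels proves \eqref{eq:sup}.
\end{IEEEproof}

\subsection{Bounding the misses by the tracking cost}

The law of $\iota$ is chosen so that the occupancy of the cache defines a clock, which advances wherever a miss occurs.

\begin{lemma}\label{lem:cache}
For every level $\ell$ and every plan $\nu$,
\[
\frac{\epsilon_\ell}{m_\ell}\sum_tE\big[\mathbf 1\{t\text{ is a miss at level }\ell\}\,\nu_t(Q_\ell(x_t))\big]\le d\,D^3P(\nu).
\]
\end{lemma}

\begin{IEEEproof}
Let $\tau_j=\epsilon_j-\epsilon_{j+1}$ for $j<\ell$, and $\tau_\ell=\epsilon_\ell$. Let $H(n)=\sum_{l=1}^n1/l$, with $H(0)=0$. For $x\in\mathcal X$ let $n_j(x)$ be the number of members of $\mathcal A_\ell$ inside $Q_j(x)$, and put
\[
g(x)=\sum_{j=0}^\ell\tau_jH(n_j(x)).
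\]
We have $\sum_j\tau_j=1$ and $H(n_j(x))\le H(T)\le D$, so $0\le g\le D$.

Condition on $\omega$, on the cache, and on an insertion taking place in slot $t$. We claim that the expected change of $g(x)$ in lines 7--9 is at least $\epsilon_\ell\mathbf 1\{x\in Q_\ell(x_t)\}$. If $Q_0(x)\ne Q_0(x_t)$, nothing changes. Otherwise let $h\le\ell$ be the largest level with $Q_h(x)=Q_h(x_t)$, and write $n_j$ for $n_j(x)$ just after line 7. That line raises $g(x)$ by $\sum_{j\le h}\tau_j/n_j$. For the deletion there are two cases.
\begin{itemize}
\item If $\iota>h$, the deleted cube lies in $Q_j(x)$ exactly when $j\le h$. Then $g(x)$ falls by $\sum_{j\le h}\tau_j/n_j$.
\item If $0\le\iota\le h$, the deleted cube lies in $Q_j(x)$ surely for $j\le\iota$, and with probability $n_j/n_\iota$ for $j>\iota$. Since $\sum_{j>\iota}\tau_j=\epsilon_{\iota+1}$, the expected fall is at most $\sum_{j\le\iota}\tau_j/n_j+\epsilon_{\iota+1}/n_\iota$.
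\end{itemize}
The expected net change is therefore at least
\[
\sum_{j=0}^h\frac{\tau_j\Pr(\iota<j)-\epsilon_{j+1}\Pr(\iota=j)}{n_j},
\]
where the second product is zero for $j=\ell$. For $j<\ell$ both products equal $\epsilon_\ell(1-\epsilon_{j+1}/\epsilon_j)$, so the term vanishes. The term $j=\ell$ is present exactly when $x\in Q_\ell(x_t)$. In that case $n_\ell=1$ and the term equals $\epsilon_\ell$. This proves the claim.

Let $\bar g(x,t)$ be the unconditional expectation of $g(x)$ after slot $t$, with $\bar g(x,0)=0$. By the claim,
\begin{equation}\label{eq:drift}
\bar g(x,t)-\bar g(x,t-1)\ge\frac{\epsilon_\ell}{Dm_\ell}\Pr\big(t\text{ is a miss at level }\ell,\ x\in Q_\ell(x_t)\big).
\end{equation}
On every sample path, $|g(x)-g(x')|\le D\sum_{j\le\ell}\epsilon_j\mathbf 1\{Q_j(x)\ne Q_j(x')\}$. By \eqref{eq:cut}, $\bar g(\cdot,t)$ is $dD^2$-Lipschitz. Hence $\bar g/(dD^2)$ is a clock. Apply \eqref{eq:path} to this clock, use \eqref{eq:drift} with $x=z_t$, and integrate over $z$ against $\nu$.
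\end{IEEEproof}

\begin{lemma}\label{lem:misses}
$Y\le CD^{4/3}\,\Gamma_K(\bx)$.
\end{lemma}

\begin{IEEEproof}
Fix a plan $\nu$ with radii $r_t$, and let $\beta=D^{4/3}$. Call $(t,\ell)$ \emph{heavy} if $\nu_t(Q_\ell(x_t))\ge\beta^2m_\ell$. By Lemma~\ref{lem:cache}, summed over the $D$ levels, misses at heavy pairs contribute at most $dD^4P(\nu)/\beta^2=d\beta P(\nu)$ to $Y$.

If $\epsilon_\ell\ge2\beta r_t$ and $B(x_t,r_t)\subset Q_\ell(x_t)$, then
\[
\nu_t(Q_\ell(x_t))\ge K/r_t^2\ge4\beta^2K/\epsilon_\ell^2\ge\beta^2m_\ell,
\]
so $(t,\ell)$ is heavy. The ball has diameter at most $2r_t$, and \eqref{eq:cut} gives
\[
\sum_\ell\epsilon_\ell\Pr\big((t,\ell)\text{ is not heavy}\big)\le\sum_{\ell:\,\epsilon_\ell<2\beta r_t}\epsilon_\ell+2dDr_t\le\Big(\frac{2}{1-2^{-\alpha}}+2d\Big)\beta r_t .
\]
Sum over $t$ and take the infimum over $\nu$.
\end{IEEEproof}

\subsection{Missing labels}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:online}]
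A plan of total mass $w$ has price at least $w$ and first radius at least $\sqrt{K/w}$, so $\Gamma_K\ge1$ on nonempty sequences. Lemmas~\ref{lem:regmiss} and~\ref{lem:misses} thus bound the regret for $p=1$ by $CD^{4/3}\Gamma_K$.

For general $p$, let $S$ be the set of slots whose label is revealed. CoF changes its state only in these slots. Given $S$, it therefore acts on the subsequence $\bx_S$ exactly as it would with $p=1$. Since $t\in S$ is independent of $k_t$,
\[
p\,R(T)=E\sum_{t\in S}(\mu^*-\mu_{k_t})(x_t,t)\le CD^{4/3}\,E\,\Gamma_K(\bx_S),
\]
where the empty sequence has tracking cost zero.

Take any plan $\nu$ for $\bx$, with radii $r_t(\nu)$ for the parameter $\kappa$. Restrict its paths to $S$ and multiply its masses by $p$. The new plan has price at most $pP(\nu)$, and its radii for the parameter $K=p\kappa$ are the same numbers $r_t(\nu)$. Hence
\[
E\,\Gamma_K(\bx_S)\le pP(\nu)+p\sum_tr_t(\nu).
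\]
Take the infimum over $\nu$ and divide by $p$.
\end{IEEEproof}

By Theorem~\ref{thm:minimax}, for $T\ge\kappa$ CoF is within a factor $O(\log^{4/3}T)$ of the best guarantee of any algorithm designed for the particular sequence and label probability.

\section{Arrival Processes and Extensions}\label{sec:ext}

In this section $T\ge\kappa$. Let
\[
r=(\kappa/T)^{\frac{\alpha}{3\alpha+d}},\qquad n=\lceil r^{-1/\alpha}\rceil,\qquad \mathcal N=\{1/n,2/n,\dots,1\}^d .
\]
Then $T=\kappa r^{-3-d/\alpha}$ and $r^{-d/\alpha}\le n^d\le2^dr^{-d/\alpha}$. In the metric $\rho$, every context is within $r$ of $\mathcal N$, and distinct points of $\mathcal N$ are at least $r/2$ apart. Let $\bx^{\rm cyc}$ be a sequence that cycles through $\mathcal N$ in a fixed order.

\subsection{Worst-case arrivals}

\begin{corollary}\label{cor:worst}
For every $\bx$ we have $\Gamma_\kappa(\bx)\le(2^d+1)Tr$, where
\[
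Tr=(K/p)^{\frac{\alpha}{3\alpha+d}}\,T^{\frac{2\alpha+d}{3\alpha+d}} .
\]
If $p$ is known, an online algorithm has regret $O(Tr)$ on every sequence. Conversely, $R^*(\bx^{\rm cyc})\ge c\,Tr$.
\end{corollary}

\begin{IEEEproof}
Keep mass $\kappa/r^2$ at rest at each point of $\mathcal N$. The price is at most $2^dTr$, and all radii are at most $r$.

For the algorithm, assign each arrival to a nearest point of $\mathcal N$. Cut the arrivals assigned to each point into consecutive groups of size $m=\lceil\kappa/r^2\rceil$, the last possibly smaller. There are at most $T/m+n^d$ groups. For any clock, the three terms of $J$ sum to at most $rT+rmn^d$, $2rT$ and $2rT+mn^d$, respectively, the last by telescoping at each grid point. Lemma~\ref{lem:group} gives regret $O(Tr)$.

For $\bx^{\rm cyc}$ use the clock $f(x,t)=t/T$. A group with $\delta_G<r/2$ and $\Delta_G(f)<r$ contains only one grid point, and has at most $1+rT/n^d\le2\kappa/r^2$ slots. So every group has $J(G,f)\ge|G|r/2$. Thus $V\ge Tr/2$, and $R^*\ge cV$ by Lemmas~\ref{lem:pack} and~\ref{lem:lower}.
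\end{IEEEproof}

\subsection{The effect of the order of arrivals}

\begin{corollary}\label{cor:order}
If $\bx$ is an interleaving of $q$ sequences whose lengths in the metric $\rho$ sum to $A$, then
\[
\Gamma_\kappa(\bx)\le2\,\kappa^{1/3}(q+A)^{1/3}\,T^{2/3}.
\]
Over all reorderings of $\bx^{\rm cyc}$, the largest minimax regret is $\Theta(Tr)$ and the smallest is $\Theta(Tr^{4/3})$.
\end{corollary}

\begin{IEEEproof}
Let mass $w$ follow each of the $q$ sequences. The price is $w(q+A)$ and all radii are at most $\sqrt{\kappa/w}$. Take $w=\kappa^{1/3}(T/(q+A))^{2/3}$.

The largest regret is given by Corollary~\ref{cor:worst}. For the smallest, present all copies of each grid point consecutively, following a path through $\mathcal N$ with steps between neighbors. Then $q=1$ and $1+A\le1+n^dr=O(r^{1-d/\alpha})$, so $\Gamma_\kappa=O(Tr^{4/3})$.

Conversely, fix any order. Let $N_a(t)$ be the number of arrivals at $a\in\mathcal N$ up to slot $t$, so that $N_a(t)\le N:=\lceil T/n^d\rceil\le2\kappa/r^3$. The clock
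\[
f(x,t)=\max_{a\in\mathcal N}\Big(\frac{rN_a(t)}{2N}-\rho(x,a)\Big)_+
\]
equals $rN_a(t)/(2N)$ at each $a\in\mathcal N$. A group containing two different grid points has $\delta_G\ge r/2$. Any other group has $\Delta_G(f)\ge r^4|G|/(4\kappa)$. If such a group has $|G|>\kappa r^{-8/3}$, then $\Delta_G(f)\ge r^{4/3}/4$, and otherwise $\sqrt{\kappa/|G|}\ge r^{4/3}$. In all cases $J(G,f)\ge|G|r^{4/3}/4$, so $V\ge Tr^{4/3}/4$.
\end{IEEEproof}

In particular, when the contexts come from a bounded number of sources that each travel a bounded $\rho$-distance, CoF has regret $\tilde O(\kappa^{1/3}T^{2/3})$ in every dimension. It need not be told which source produced an instance.

\subsection{Classifiers with a bounded speed of improvement}\label{sec:growth}

\begin{corollary}
Suppose that the accuracies must also satisfy $\pi_k(x,t+1)\le\pi_k(x,t)+L\eta$ for a known $\eta\ge0$. Then the minimax regret of every sequence is $\Theta(V_\eta)$, where $V_\eta$ is defined like $V$, using only clocks with $f(x,t)-f(x,t-1)\le\eta$ for all $x$ and $t$. If $\eta\ge1/T$, the worst case over sequences is still $\Theta(Tr)$.
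\end{corollary}

\begin{IEEEproof}
These clocks form a compact convex set, which contains the clock of Lemma~\ref{lem:group} because $\Lambda\ge L$. So \eqref{eq:RV} holds with $V_\eta$. Lemmas~\ref{lem:pack} and~\ref{lem:lower} apply to a clock attaining $V_\eta$, and the accuracies \eqref{eq:hard} then grow by at most $2b\eta\le L\eta$ per slot. For $\eta\ge1/T$, the clock $t/T$ of Corollary~\ref{cor:worst} is admissible.
\end{IEEEproof}

Taking $\eta=T^{-\alpha}$ shows that $(2\alpha+d)/(3\alpha+d)$ is also the optimal worst-case exponent under the growth limit of \cite{tekin2013}.

\subsection{Classifiers trained on the instances they receive}

In practice $\pi_k(\cdot,t)$ may depend on the history before slot $t$, for example on the labels passed to function $k$. Theorem~\ref{thm:online} remains true if both assumptions hold on every sample path and the regret is measured against the realized accuracies. Indeed, the comparison option in Lemma~\ref{lem:group} is determined when the group begins, and Tsallis-INF allows adaptive losses. That lemma therefore holds in expectation with a random clock. The bound \eqref{eq:sup} holds for all clocks at once, and the event $t\in S$ is independent of both $k_t$ and the accuracies in slot $t$. The rest of the proof is unchanged.

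\section{Conclusion}\label{sec:conc}

We showed that, for classifiers that improve over time, the minimax regret of every arrival sequence is its tracking cost up to constant factors. A randomized caching rule attains this cost within a factor $O(\log^{4/3}T)$, without knowing the arrivals or the label probability. We do not know whether this factor can be made constant. For the related infinite server problem no deterministic algorithm has a constant competitive ratio on all metric spaces \cite{bienkowski}, but that result does not imply a lower bound on regret.

\end{document}
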